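\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathrm{BB}}
\newcommand{\icx}{\le_{\mathrm{icx}}}

\title{The Exact Worst-Case Law of\\ Selective Conformal Risk Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A selective predictor is calibrated once and then used many times, so the distribution of its loss matters as well as the mean. The selective conformal risk control theorem of Xu, Guo and Wei bounds the mean loss on one accepted test point. We strengthen it to a sharp bound on the whole distribution. For exchangeable data, any bounded monotone loss and any number of test points, the total loss on accepted points is dominated in increasing convex order by an explicit beta-binomial law. The miscoverage loss attains this law, and no other threshold calibration rule improves on it without being conservative. We then remove the requirement that selection be symmetric. When confidence strata are calibrated separately, we compute the exact worst-case excess risk over all first-stage rules, including label-dependent searches for small sets. For $n$ i.i.d.\ calibration points, acceptance level $\xi$ and selection based on the calibration sample, it suffices to lower the risk level $\alpha$ by $(1+o(1))\sqrt{\alpha(1-\alpha)/(2n\xi)}$, however many thresholds are searched. This constant is sharp for the procedure.
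\end{abstract}

\section{Introduction}
In medical triage and other high-stakes applications, a classifier often defers uncertain inputs and returns a set of plausible labels on the rest. Its user needs to know how often it will answer and how much loss its answers will cause.

Xu, Guo and Wei \cite{xgw} address this need with Selective Conformal Risk Control (SCRC). A first threshold selects confident points, and conformal risk control (CRC) \cite{crc} on the selected calibration points sets a second threshold. Their Theorem~2 states that a test point is accepted with probability at least $\xi$ and, given acceptance, has expected loss at most $\alpha$.

That theorem has two limitations. First, it bounds only a mean. Its conclusion is compatible with a system that, with probability $\alpha$, incurs the maximal loss on every input it accepts. Second, the first threshold must be a symmetric function of the calibration and test points. This excludes tuning it on calibration labels to obtain small sets, a gap that the authors point out.

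In this work, we address both limitations with one comparison inequality. For the miscoverage loss, the number of test errors has a classical beta-binomial law, because it depends only on ranks. General losses have no ranks, and the law of their total depends on the data distribution. We prove that miscoverage is nevertheless the worst case, simultaneously for all increasing convex criteria. A maximum is such a criterion, so the comparison also gives the exact cost of selecting after seeing the data.

Our contributions are as follows:
\begin{itemize}
\item We bound the law of the selective loss under exchangeability alone (Theorem~\ref{thm:main}). One test point and a linear criterion give Theorem~2 of \cite{xgw}, with a rounding error corrected. To our knowledge, the bound is new even without selection.
\item We show that the bound is attained and is minimax among calibration rules that use the full risk level (Proposition~\ref{prop:minimax}).
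\item For stratified calibration, we give a necessary and sufficient condition for validity after an arbitrary first stage (Theorem~\ref{thm:search}).
\item For i.i.d.\ data, we derive an explicit correction with a sharp constant that does not depend on the number of candidate thresholds (Theorem~\ref{thm:price}).
\end{itemize}

\section{Problem Formulation}
Fix a classifier $f:\mathcal X\to[0,1]^K$, a confidence score $g:\mathcal X\to[0,1]$, and levels $\alpha\in(0,1)$ and $\xi\in(0,1]$. The data $\mathcal D=(X_i,Y_i)_{i=1}^{n+M}$ are exchangeable. Indices in $[n]=\{1,\dots,n\}$ are calibration points, and the other $M\ge1$ are test points. Put
\[
C_\lambda(x)=\{k:f(x)_k\ge1-\lambda\},\qquad L_i(\lambda)=l(C_\lambda(X_i),Y_i).
\]
Each $L_i:[0,1]\to[0,1]$ is non-increasing and right-continuous, with $L_i(1)=0$. Our upper bounds use no other property of the sets. The \emph{miscoverage loss} is $L_i(\lambda)=\mathbf 1\{V_i>\lambda\}$, with score $V_i=1-f(X_i)_{Y_i}$.

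\paragraph{Selective loss.}
Suppose the first stage accepts $I\subseteq[n+M]$, which contains $m$ calibration points and $A$ test points. For a budget $\kappa\in[0,m+1]$, define
\begin{equation}\label{eq:rule}
\hat\lambda_2=\inf\Big\{\lambda\in[0,1]:\sum_{i\in I\cap[n]}L_i(\lambda)\le\kappa-1\Big\},
\qquad T=\sum_{i\in I\setminus[n]}L_i(\hat\lambda_2),
\end{equation}
with $\inf\emptyset=1$. CRC at level $\alpha$ is the choice $\kappa=(m+1)\alpha$. The condition $L_i(1)=0$ only provides a fallback, and can be dropped if the set in \eqref{eq:rule} is almost surely nonempty. Our goal is to bound the law of $T$. We write $T\icx W$ if $\E\varphi(T)\le\E\varphi(W)$ for every non-decreasing convex $\varphi:\mathbb R\to\mathbb R$.

\paragraph{Reference law.}
Arrange $m$ calibration tokens and $a$ test tokens in uniformly random order. The calibration tokens cut the row into $m+1$ gaps. The numbers of test tokens in the gaps are uniformly distributed on the nonnegative integer vectors with sum $a$, and so are exchangeable. For an integer $\kappa$, let $\BB(a,m,\kappa)$ be the law of the number of test tokens in the first $\kappa$ gaps. This is the beta-binomial law with $a$ trials and parameters $(\kappa,m+1-\kappa)$. For an integer $k$ and $\theta\in(0,1)$, define the mixture
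\[
\BB(a,m,k+\theta)=(1-\theta)\,\BB(a,m,k)+\theta\,\BB(a,m,k+1).
\]
The mean of $\BB(a,m,\kappa)$ is always $a\kappa/(m+1)$.

\section{Related Work}
\paragraph{Conformal Prediction.}
For miscoverage, the calibration-conditional error has a Beta law \cite{wilks,vovk12}, and the number of errors in a test batch has a beta-binomial law \cite{gazin,marques}. These are the results closest to Theorem~\ref{thm:main}. For general losses, CRC \cite{crc} and its recent uniform improvement \cite{bairamdas} control the mean. Snell and Griffiths \cite{snell} obtain a Dirichlet bound on a Bayesian posterior for the risk.

High-probability guarantees follow from confidence bounds for a mean \cite{rcps}. Recent bounds of this kind include Gaffke's, whose validity was proved by Vlassis and Thomas \cite{vt} (see also \cite{ming}), and intervals for finite populations \cite{spacings}. Such methods target one tail probability, and may be preferable for that purpose. We instead find the exact worst case of the CRC rule for every increasing convex criterion. Our proof combines the leave-one-out idea of \cite{crc} with a reduction to extreme values in the spirit of Hoeffding \cite{hoeffding}.

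\paragraph{Selective Classification.}
The trade-off between rejection and error goes back to Chow \cite{chow}. Geifman and El-Yaniv \cite{geifman} choose a confidence threshold with a high-probability bound on the selective risk.

\paragraph{Conformal Prediction and Selective Classification.}
Calibration on selected points is developed for miscoverage in \cite{bao,jinren}. Jin and Ren \cite{jinren} allow label-dependent selection, provided the rule is known and can be rerun on swapped data. Bai and Jin \cite{baijin} control expected risks among deployed points with e-values. For SCRC with a searched threshold, Yu and Liu \cite{yuliu} give a high-probability certificate that pays for the logarithm of the grid size. Guarantees in expectation after a search carry either a correction that grows with the grid \cite{aldirawi} or a stability term \cite{nonmono}. These last three works allow non-monotone losses. We use monotonicity and stratified (Mondrian) calibration \cite{vgs}, and obtain an exact answer for selection rules that may be unknown and unstable.

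\section{Method}
We first reduce the problem to a random split of a fixed collection of loss curves, and then solve that finite problem.

\subsection{Conditional Exchangeability}
Let $\mathcal I(\mathcal D)=(I_1,\dots,I_J)$ be disjoint index sets computed from the data. Until Section~\ref{sec:search}, $J=1$ and $I_1$ is the accepted set. For a value $I$ of $\mathcal I$, let $\mathcal G_I$ be the group of permutations that preserve each $I_j$ and fix all other indices. We call $\mathcal I$ \emph{internally symmetric} if $\mathcal I(\mathcal D^\sigma)=\mathcal I(\mathcal D)$ for every $\sigma\in\mathcal G_{\mathcal I(\mathcal D)}$, where $\mathcal D^\sigma$ is the permuted dataset. The next lemma is a standard observation; compare Lemma~1 of \cite{xgw}.

\begin{lemma}\label{lem:exch}
Let $\mathcal I$ be internally symmetric and $\PP(\mathcal I=I)>0$. Let $\sigma$ be uniform on $\mathcal G_I$ and independent of $\mathcal D$. Given $\mathcal I(\mathcal D)=I$, the datasets $\mathcal D$ and $\mathcal D^\sigma$ have the same law.
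\end{lemma}
\begin{proof}
Every element of $\mathcal G_I$ preserves both the law of $\mathcal D$ and the event $\{\mathcal I=I\}$. It therefore preserves the conditional law. Average over $\mathcal G_I$.
\end{proof}

\subsection{First Stage Control}\label{sec:first}
Two internally symmetric rules accept each test point with probability at least $\xi$.

The \emph{transductive rule} accepts $\{i:g(X_i)\ge1-\bar\lambda_1\}$, where $\bar\lambda_1$ is any symmetric function of $\mathcal D$ for which at least $\xi(n+M)$ points are accepted. The acceptance indicators are exchangeable, so each has mean at least $\xi$. For $M=1$, this is the first stage in Theorem~2 of \cite{xgw}.

The \emph{rank rule} fixes an integer $\nu$ with $(n+1)\xi\le\nu\le n+1$. It accepts the points whose confidence strictly exceeds $G_{(\nu)}$, the $\nu$th largest calibration confidence. We set $G_{(0)}=\infty$ and $G_{(n+1)}=-\infty$, and break ties by independent uniform tags attached to the points. Permuting accepted points does not change $G_{(\nu)}$, so the rule is internally symmetric. Here $m=\nu-1$ and $A\sim\BB(M,n,\nu)$, and the acceptance probability is $\nu/(n+1)$.

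\subsection{Second Stage Control}
The total $T$ is not a convex function of the loss curves, because $\hat\lambda_2$ is a first-passage point. We therefore cannot directly replace losses by zeros and ones. The main step below bounds $\E(T-t)_+$ by a convex function of the losses at one point that does not depend on the split.

\begin{lemma}[Random Split Comparison]\label{lem:split}
Fix $d=m+a$ loss curves and $\kappa\in[0,m+1]$. Use a uniformly random $m$-subset $S\subseteq[d]$ for calibration in \eqref{eq:rule}, and let $T$ be the total loss of the other $a$ curves. Then $T\icx\BB(a,m,\kappa)$.
\end{lemma}
\begin{proof}
If $\kappa<1$ or $a=0$, then $T=0$. Otherwise put $b=\kappa-1\in[0,m]$ and let $W\sim\BB(a,m,\kappa)$. For a vector $x$, write $x_S=\sum_{i\in S}x_i$.

(Continuous path) Let $\lambda_S$ be the threshold computed from $S$. By right-continuity, $\sum_{i\in S}L_i(\lambda_S)\le b$. The finitely many vectors $(L_i(\lambda_S))_{i\in[d]}$, together with $\mathbf 0$ and $\mathbf 1$, are totally ordered coordinatewise. Joining them by segments gives a continuous path $v:[0,d]\to[0,1]^d$, non-decreasing in each coordinate and parametrized so that $\sum_iv_i(s)=s$. Put
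\[
s_S=\max\{s:v_S(s)\le b\}.
\]
Then $v_S(s_S)=b$, and the loss vector at $\lambda_S$ equals $v(s)$ for some $s\le s_S$. Hence
\[
T\le T^*:=\sum_{j\notin S}v_j(s_S)=s_S-b.
\]

(Leave-one-out bound) Fix $t\in\{0,\dots,a\}$ and put $u=b+t\le d$. The differences $v_i(s_S)-v_i(u)$ are either all nonnegative or all nonpositive, and they sum to $T^*-t$. Therefore
\begin{equation}\label{eq:decomp}
(T^*-t)_+=\big(b-v_S(u)\big)_++\sum_{j\notin S}\big(v_j(s_S)-v_j(u)\big)_+.
\end{equation}
For a set $B$ of size $m+1$, put $s^*=\max_{j\in B}s_{B\setminus\{j\}}$. Using an index $j$ that attains the maximum, we get $v_B(s^*)=b+v_j(s^*)\le b+1$. By monotonicity of the path,
\begin{equation}\label{eq:loo}
\sum_{j\in B}\big(v_j(s_{B\setminus\{j\}})-v_j(u)\big)_+
\le\big(v_B(s^*)-v_B(u)\big)_+\le\big(b+1-v_B(u)\big)_+.
\end{equation}
Average \eqref{eq:decomp} over $S$, and group the pairs $(S,j)$ by $B=S\cup\{j\}$. Since $\binom d{m+1}/\binom dm=a/(m+1)$, we obtain
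\begin{equation}\label{eq:psi}
\E(T^*-t)_+\le\Psi_b(v(u)),\qquad
\Psi_b(x):=\E(b-x_S)_++\frac a{m+1}\,\E(b+1-x_B)_+,
\end{equation}
where $B$ is a uniform $(m+1)$-subset. Equality holds if it holds in \eqref{eq:loo} for every $B$.

(Extreme points) Define the staircase path $w_i(s)=\min\{1,(s-i+1)_+\}$, which fills the coordinates one at a time. A vertex of $\{x\in[0,1]^d:\sum_ix_i=u\}$ has at most one fractional coordinate, so it is a permutation of $w(u)$. As $\Psi_b$ is convex and symmetric,
\begin{equation}\label{eq:vertex}
\E(T-t)_+\le\Psi_b(v(u))\le\Psi_b(w(b+t)).
\end{equation}

(Integer budgets) Let $b$ be an integer, and apply the definitions of $s_S$ and $T^*$ to the path $w$. Then $s_S+1$ is the $(b+1)$th smallest element of $S$, read as $d+1$ if $b=m$. Thus $T^*=s_S-b$ counts the elements outside $S$ in the first $b+1$ gaps, and has the law of $W$.

For $j\in B$, the value $w_j(s_{B\setminus\{j\}})$ is one if $j$ is among the $b+1$ smallest elements of $B$, and zero otherwise. The left side of \eqref{eq:loo} therefore counts those among the $b+1$ smallest elements of $B$ that exceed $u$. This number is $(b+1-|B\cap[u]|)_+$, which is the right side. So \eqref{eq:psi} is an equality for $w$:
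\begin{equation}\label{eq:identity}
\Psi_b(w(b+t))=\E(W-t)_+.
\end{equation}

(Real budgets) Let $b=k+\theta$, with $k\le m-1$ an integer and $\theta\in[0,1]$. Then
\[
b-w_S(b+t)=\big(k-|S\cap[k+t]|\big)+\theta\,\mathbf 1\{k+t+1\notin S\}.
\]
The first term is an integer, so the positive part of this expression is affine in $\theta\in[0,1]$. The same holds for $b+1-w_B(b+t)$. Both sides of \eqref{eq:identity} are thus affine in $\theta$ and agree at the endpoints. Hence \eqref{eq:identity} holds for all $b\in[0,m]$.

(Convex criteria) By \eqref{eq:vertex} and \eqref{eq:identity}, $\E(T-t)_+\le\E(W-t)_+$ for $t=0,\dots,a$. Let $\varphi$ be non-decreasing and convex. Its linear interpolant at $0,\dots,a$ has the form $\tilde\varphi(x)=\varphi(0)+\sum_{t=0}^{a-1}\eta_t(x-t)_+$ with $\eta_t\ge0$, and $\tilde\varphi\ge\varphi$ on $[0,a]$. Since $W$ is integer-valued,
\[
\E\varphi(T)\le\E\tilde\varphi(T)\le\E\tilde\varphi(W)=\E\varphi(W).\qedhere
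\]
\end{proof}

\begin{theorem}[Distributional Selective CRC Guarantee]\label{thm:main}
Let $\mathcal D$ be exchangeable, let $\mathcal I$ be any internally symmetric selection rule, and use \eqref{eq:rule} with $\kappa=(m+1)\alpha$.
\begin{enumerate}
\item[(i)] Conditional on the accepted index set,
\begin{equation}\label{eq:main}
T\icx\BB\big(A,m,(m+1)\alpha\big).
\end{equation}
\item[(ii)] In particular, under either rule of Section~\ref{sec:first}, every test index $j$ satisfies
\[
\E\big[L_j(\hat\lambda_2)\mid j\in\mathcal I\big]\le\alpha,\qquad\PP(j\in\mathcal I)\ge\xi.
\]
\item[(iii)] For the miscoverage loss with almost surely distinct positive scores, \eqref{eq:main} is an equality in law whenever $(m+1)\alpha$ is an integer. If $\kappa$ is instead rounded at random to an adjacent integer, preserving its mean, then (i) and (ii) still hold, and this equality holds for every $\alpha$.
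\end{enumerate}
\end{theorem}
\begin{proof}
(Law) Condition on $\mathcal I=I$. By Lemma~\ref{lem:exch}, we may compute $T$ from $\mathcal D^\sigma$. Given $\mathcal D$, the accepted calibration positions then receive a uniformly random $m$-subset of the fixed curves $(L_i)_{i\in I}$. Apply Lemma~\ref{lem:split} and average over $\mathcal D$.

(Risk and coverage) Taking $\varphi(x)=x$ gives $\E[T\mid\mathcal I=I]\le\alpha A$. Permuting the accepted test points changes neither the conditional law of the data nor $\hat\lambda_2$. Each of them therefore has conditional expected loss at most $\alpha$. Average over $I\ni j$. Coverage was shown in Section~\ref{sec:first}.

(Equality) For miscoverage and an integer $1\le\kappa\le m$, the threshold $\hat\lambda_2$ is the $\kappa$th largest accepted calibration score. Listing the accepted points by decreasing score gives a uniform shuffle, in which $T$ counts the test tokens in the first $\kappa$ gaps. The cases $\kappa=0$ and $\kappa=m+1$ give $T=0$ and $T=A$. For a rounded budget, condition on the rounding and use the definition of $\BB$ as a mixture.
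\end{proof}

\begin{remark}[Rounding]
The rule printed in \cite{xgw} uses $\kappa=\lceil(m+1)\alpha\rceil$. By the proof above, its miscoverage is exactly $\kappa/(m+1)$ for distinct positive scores. With $n=m=10$, $\xi=1$ and $\alpha=0.1$, this is $2/11>\alpha$. Their theorem holds once the ceiling is removed, and is then part (ii) with $M=1$.
\end{remark}

\begin{remark}[Consequences]
Conditional on the accepted set, let $W$ have the law in \eqref{eq:main}. Then $\E(T-t)_+^p\le\E(W-t)_+^p$ for all $t$ and $p\ge1$. The conditional value at risk $\min_t\{t+\E(T-t)_+/\delta\}$ is at most that of $W$, and $T$ exceeds the latter with probability at most $\delta$. The increasing convex order cannot be replaced by the usual stochastic order: if $L_i(\lambda)=1-\lambda$, $A\ge1$ and $1<\kappa\le m$, then $T=A(\kappa-1)/m>0$, whereas $\PP(W=0)>0$.
\end{remark}

Part (iii) shows that the analysis of CRC is tight. The next result shows that a different calibration rule can have a smaller worst case only by leaving some of the risk level unused. The reduction to rank-based rules by Ramsey's theorem is a known device \cite{moran}.

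\begin{proposition}[Minimax Optimality]\label{prop:minimax}
Consider the miscoverage loss with $m\ge1$ calibration scores and $a\ge1$ test scores, i.i.d.\ from a continuous law $P$ on $(0,1)$. Take any rule, possibly randomized, that maps the calibration scores to a threshold and satisfies $\E_PT\ge\alpha a$ for all $P$. Then, for every non-decreasing convex $\varphi$,
\[
\sup_P\E_P\varphi(T)\ge\E\varphi(W),\qquad W\sim\BB(a,m,(m+1)\alpha).
\]
\end{proposition}
\begin{proof}
Fix $\varepsilon>0$ and infinitely many disjoint intervals in $(0,1)$. Given $m+1$ of them, draw a test score uniformly from the $j$th highest. Draw one calibration score uniformly from each of the others, and present these in random order. Record the probability of miscoverage, for each $j\in[m+1]$. Round these probabilities to an $\varepsilon$-grid and apply Ramsey's theorem. This gives an infinite subfamily on which the $j$th probability is always within $\varepsilon$ of a constant $p_j^\varepsilon\in[0,1]$. Comparing test intervals in adjacent gaps of the same calibration intervals gives $p_j^\varepsilon\ge p_{j+1}^\varepsilon-2\varepsilon$.

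Let $P_\varepsilon$ be an equal mixture of uniform laws on so many of these intervals that $m+a$ draws fall in distinct ones with probability at least $1-\varepsilon$. We have $T\ge i$ exactly when the $i$th highest test score is miscovered. Let $\gamma_i$ be the gap containing the $i$th test token in a uniform shuffle. Conditioning on the intervals drawn gives
\[
\big|\PP_{P_\varepsilon}(T\ge i)-\E p^\varepsilon_{\gamma_i}\big|\le2\varepsilon.
\]
Along a sequence $\varepsilon\to0$, the vectors $p^\varepsilon$ converge to a non-increasing vector $p$. Write $p_j=\PP(\mathcal K\ge j)$, with $\mathcal K\in\{0,\dots,m+1\}$ independent of the shuffle. Let $N_1,\dots,N_{m+1}$ be the gap counts and $W_k=N_1+\dots+N_k$. Since $\E p_{\gamma_i}=\PP(W_{\mathcal K}\ge i)$, the total $T$ converges in law to $W_{\mathcal K}$. In particular, $\E\mathcal K\ge(m+1)\alpha$.

By convexity,
\[
\varphi(W_{k+1})-\varphi(W_k)\ge\varphi(W_{k-1}+N_{k+1})-\varphi(W_{k-1}).
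\]
Taking expectations and using exchangeability of the gap counts shows that the non-decreasing sequence $k\mapsto\E\varphi(W_k)$ is convex. Jensen's inequality for its linear interpolant gives $\E\varphi(W_{\mathcal K})\ge\E\varphi(W)$.
\end{proof}

\subsection{Set-Size Refinement}\label{sec:search}
We now let the user choose the first threshold from a list of candidates in any way, for example by minimizing the empirical set size. Fix integers
\[
0=\nu_0<\nu_1<\dots<\nu_J\le n+1,\qquad\nu_1\ge(n+1)\xi.
\]
Stratum $j$ consists of the points with $G_{(\nu_j)}<g<G_{(\nu_{j-1})}$. It contains $m_j=\nu_j-\nu_{j-1}-1$ calibration points. Apply \eqref{eq:rule} within each stratum, with a fixed integer budget $\kappa_j\in\{0,\dots,m_j+1\}$. Let $A_j$ and $T_j$ be the number and the total loss of its test points.

The first stage chooses $\hat h\in[J]$ and accepts strata $1,\dots,\hat h$. Here $\hat h$ is an \emph{arbitrary} function of the labelled calibration sample and the test features. Every test point is accepted with probability at least $\nu_1/(n+1)\ge\xi$. Define the excess risk
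\[
\Delta(\hat h)=\frac1M\,\E\sum_{j\le\hat h}(T_j-\alpha A_j).
\]
A test point drawn uniformly from the batch has expected loss at most $\alpha$ given acceptance if and only if $\Delta(\hat h)\le0$.

Let $N_1,\dots,N_{n+1}$ be the gap counts in a uniform shuffle of $n$ calibration tokens and $M$ test tokens. In the $j$th block of gaps, $\nu_{j-1}<i\le\nu_j$, put $c_i=1-\alpha$ for the first $\kappa_j$ indices and $c_i=-\alpha$ for the others.

\begin{theorem}[Exact Cost of Arbitrary Selection]\label{thm:search}
The maximum of $\Delta(\hat h)$ over all exchangeable laws, models, losses and rules $\hat h$ is
\[
\Delta_M=\frac1M\,\E\max_{h\in[J]}\sum_{i\le\nu_h}c_iN_i.
\]
Thus the selective risk is always at most $\alpha$ if and only if $\Delta_M\le0$.
\end{theorem}
\begin{proof}
(Upper bound) For every rule,
\begin{equation}\label{eq:max}
M\Delta(\hat h)\le\E\max_{h\in[J]}\sum_{j\le h}(T_j-\alpha A_j).
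\end{equation}
Permutations within strata preserve the boundary points and their calibration ranks, so the stratification is internally symmetric. Condition on its index sets and pass to $\mathcal D^\sigma$ by Lemma~\ref{lem:exch}. Given $\mathcal D$, the strata are split independently. Hence the $T_j$ are conditionally independent, with $T_j\icx\BB(A_j,m_j,\kappa_j)$ by Lemma~\ref{lem:split}.

The maximum in \eqref{eq:max} is non-decreasing and convex in each $T_j$. We may therefore replace the $T_j$, one at a time, by conditionally independent variables $W_j\sim\BB(A_j,m_j,\kappa_j)$ without decreasing its expectation.

Sorting the data by confidence gives a uniform shuffle, so $(A_j)_j$ has the law of the block sums of $(N_i)_i$. Given these sums, the blocks of $(N_i)_i$ are independent and uniform. Therefore $(W_j-\alpha A_j)_j$ has the law of the block sums of $(c_iN_i)_i$. This proves $\Delta(\hat h)\le\Delta_M$.

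(Equality) Take i.i.d.\ points with $X=(U,V)$ uniform on the unit square, $Y=1$, $g(X)=U$ and $f(X)_1=1-V$, under the miscoverage loss. Given all confidences, the $T_j$ are independent and have exactly the laws $\BB(A_j,m_j,\kappa_j)$. They are also functions of the features, so $\hat h$ can be chosen to attain the maximum in \eqref{eq:max}.
\end{proof}

\begin{remark}
For $J=1$, we have $\Delta_M=(\kappa_1-\alpha\nu_1)/(n+1)$, and the condition is the usual CRC budget. The search in \cite{xgw} pools all accepted points for each candidate instead of stratifying. Theorem~\ref{thm:main} also bounds a pooled search, though we do not claim sharpness there. Let $A^{(j)}$, $T^{(j)}$ and $W^{(j)}$ refer to the rank rule with $\nu=\nu_j$, calibrated at any fixed level. For any $r$, the chosen candidate satisfies $T-rA\le\sum_j(T^{(j)}-rA^{(j)})_+$ and $\E A\ge M\xi$. Its selective risk is thus at most $r+(M\xi)^{-1}\sum_j\E(W^{(j)}-rA^{(j)})_+$.
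\end{remark}

\subsection{Calibration-only Variant}
Suppose now that the data are i.i.d.\ and that $\hat h$ uses only the calibration sample. All thresholds are then computed once, and $\Delta(\hat h)$ does not depend on $M$. It is the excess risk on a single new point, so $\Delta(\hat h)\le0$ is precisely the risk guarantee sought in \cite{xgw}. Let $E_1,\dots,E_{n+1}$ be independent unit exponential variables.

\begin{proposition}[Calibration-only Law]\label{prop:iid}
For i.i.d.\ data, the following hold.
\begin{enumerate}
\item[(i)] Let $J=1$, and let $q$ and $R$ be the acceptance probability and the selective risk given the calibration sample. Then $q\sim\mathrm{Beta}(\nu_1,n+1-\nu_1)$ and, given $q$, we have $R\icx\mathrm{Beta}(\kappa_1,\nu_1-\kappa_1)$. A Beta law with a zero parameter is read as the corresponding point mass.
\item[(ii)] The maximum of $\Delta(\hat h)$ over all distributions, models, losses and calibration-only rules is
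\[
\Delta_\infty=\frac1{n+1}\,\E\max_{h\in[J]}\sum_{i\le\nu_h}c_iE_i.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Let $M\to\infty$. By the conditional law of large numbers, $(A_j/M,T_j/M)$ converges almost surely to a function $(q_j,r_j)$ of the calibration sample. Generating the shuffle from i.i.d.\ uniform variables shows that $(N_i/M)_i$ converges in law to the uniform spacings $(E_i/\Sigma)_i$, where $\Sigma=\sum_iE_i$.

For (i), this gives the law of $q=q_1$, and $R=r_1/q_1$. Theorem~\ref{thm:main}(i), whose proof applies to any budget, gives
\[
\E\Big[\rho\Big(\frac AM\Big)\varphi\Big(\frac T{A\vee1}\Big)\Big]\le\E\Big[\rho\Big(\frac AM\Big)\varphi\Big(\frac W{A\vee1}\Big)\Big]
\]
for continuous $\rho\ge0$ and non-decreasing convex $\varphi$. Pass to the limit, noting that all terms are bounded. The ratio $\sum_{i\le\kappa_1}E_i/\sum_{i\le\nu_1}E_i$ has the stated Beta law and is independent of $\sum_{i\le\nu_1}E_i/\Sigma$. As $\rho$ is arbitrary, (i) follows.

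For (ii), the spacings are independent of $\Sigma$, which has mean $n+1$. Hence $\Delta_M\to\Delta_\infty$, and Theorem~\ref{thm:search} gives the upper bound. In the equality example of that theorem, let $\hat h$ maximize $\sum_{j\le h}(r_j-\alpha q_j)$. This rule uses only the calibration sample. By bounded convergence, its excess risk is $\lim_M\Delta_M$.
\end{proof}

The formula for $\Delta_\infty$ is the expected maximum of a random walk. We bound it with the exponential martingale method used by Kingman \cite{kingman}.

\begin{theorem}[Selective CRC without Symmetry]\label{thm:price}
Let the data be i.i.d., let $0<\beta<\alpha$, and use the budgets $\kappa_j=\lfloor\beta\nu_j\rfloor-\lfloor\beta\nu_{j-1}\rfloor$.
\begin{enumerate}
\item[(i)] Suppose that
\begin{equation}\label{eq:price}
(\alpha-\beta)^2(\alpha+\beta)\,\nu_1\ge\alpha^2(1-\alpha).
\end{equation}
Then, for every $J$ and every calibration-only rule $\hat h$, a new point is accepted with probability at least $\xi$ and has expected loss at most $\alpha$ given acceptance.
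\item[(ii)] Fix $\alpha$ and $c>0$, put $\beta=\alpha-c/\sqrt{\nu_1}$, and let $\nu_1\to\infty$. If $c>\sqrt{\alpha(1-\alpha)/2}$, then \eqref{eq:price} eventually holds. If $c<\sqrt{\alpha(1-\alpha)/2}$, while $\nu_J/\nu_1\to\infty$ and $\max_{j\ge2}(\nu_j-\nu_{j-1})=o(\nu_1)$, then the risk guarantee eventually fails for some distribution and rule.
\end{enumerate}
\end{theorem}
\begin{proof}
(Validity) Let $\Gamma$ and $\Gamma'$ be independent Gamma processes, whose increments over time $t$ have shape $t$ and scale one. The sums in Proposition~\ref{prop:iid}(ii) have the joint law of
\[
H_h=(1-\alpha)\Gamma(\lfloor\beta\nu_h\rfloor)-\alpha\Gamma'(\nu_h-\lfloor\beta\nu_h\rfloor),\qquad h\in[J].
\]
Put $Q(t)=(1-\alpha)\Gamma(\beta t)-\alpha\Gamma'((1-\beta)t)$. Then $H_h\le Q(\nu_h)$, and $Q$ has stationary independent increments with $\E Q(t)=-(\alpha-\beta)t$.

Set $x=\log(\alpha/\beta)$ and $\theta=(1-\beta^2/\alpha^2)/(1-\alpha)$. Then
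\[
1-\theta(1-\alpha)=e^{-2x},\qquad1+\theta\alpha=\frac{1-\beta e^{-x}}{1-\beta e^{x}}.
\]
Expanding the logarithms and using $\sinh(kx)\ge kx$, we find
\begin{align*}
-\log\E e^{\theta Q(1)}&=\beta\log\big(1-\theta(1-\alpha)\big)+(1-\beta)\log(1+\theta\alpha)\\
&=-2\beta x+(1-\beta)\sum_{k\ge1}\frac{2\beta^k\sinh(kx)}k\ \ge\ 0.
\end{align*}
So $\exp\{\theta(Q(\nu_h)-Q(\nu_1))\}$ is a nonnegative supermartingale in $h$ that starts at one. By the maximal inequality, $\max_hQ(\nu_h)-Q(\nu_1)$ exceeds $y>0$ with probability at most $e^{-\theta y}$. Its mean is therefore at most $1/\theta$, and
\[
(n+1)\Delta_\infty\le-(\alpha-\beta)\nu_1+\frac{\alpha^2(1-\alpha)}{\alpha^2-\beta^2}.
\]
The right side is nonpositive under \eqref{eq:price}.

(Sharpness) The first claim of (ii) follows because the left side of \eqref{eq:price} tends to $2\alpha c^2$. For the second, note that $\E H_1/\sqrt{\nu_1}\to-c$. For each $t\ge0$, choose $h(t)$ with $\nu_{h(t)}/\nu_1\to1+t$. By the central limit theorem, the finite-dimensional laws of $(H_{h(t)}-H_1)/\sqrt{\nu_1}$ converge to those of a Brownian motion with drift $-c$ and variance $\alpha(1-\alpha)$ per unit time. Its supremum over $t\ge0$ is exponential with mean $\alpha(1-\alpha)/(2c)$. Apply Fatou's lemma to the maximum over a finite set of times containing zero, and let these sets increase to a dense set. This gives
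\[
\liminf\frac{(n+1)\Delta_\infty}{\sqrt{\nu_1}}\ge-c+\frac{\alpha(1-\alpha)}{2c}>0.
\]
By Proposition~\ref{prop:iid}(ii), this positive excess is attained.
\end{proof}

\section{Numerical Examples}
The following numbers are evaluations of the formulas above; we ran no experiments.

\paragraph{Loss on a batch.}
Let $\alpha=0.1$, with $m=99$ accepted calibration points and $A=100$ accepted test points. The bound $\E T\le10$ alone allows $\E(T-10)_+^2=0.1\cdot90^2=810$. Theorem~\ref{thm:main} gives, for every bounded monotone loss,
\[
\E(T-10)_+^2\le\operatorname{Var}(W)=A\alpha(1-\alpha)\frac{A+m+1}{m+2}<17.9.
\]

\paragraph{Cost of searching.}
The CIFAR-10 study in \cite{xgw} uses $n=10{,}000$, $\xi=0.7$ and $\alpha=0.1$. With $\nu_1=7001$, condition \eqref{eq:price} holds for $\beta=0.0974$. Stratified calibration at $9.74\%$ therefore keeps the selective risk at most $10\%$ after any search on the calibration data, over any number of candidate ranks.

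\section{Conclusions}
We strengthened the selective CRC guarantee from a bound on one mean to a sharp bound on the law of the total selective loss, still assuming only exchangeability. The same comparison gives the exact cost of an arbitrary first stage under stratified calibration, and an explicit correction that does not grow with the size of the search.

Our exact results for arbitrary selection use a separate second-stage threshold in each stratum. The exact cost for one pooled threshold remains open, and we make no claim of optimal set size. Another open question is whether Lemma~\ref{lem:split} holds jointly over all integer budgets, which would extend the comparison to risk levels chosen from the data.

\begin{thebibliography}{99}
\bibitem{xgw} Y. Xu, W. Guo and Z. Wei. Selective conformal risk control. arXiv:2512.12844, 2025.
\bibitem{crc} A. N. Angelopoulos, S. Bates, A. Fisch, L. Lei and T. Schuster. Conformal risk control. \emph{ICLR}, 2024.
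\bibitem{wilks} S. S. Wilks. Determination of sample sizes for setting tolerance limits. \emph{Ann. Math. Statist.}, 1941.
\bibitem{vovk12} V. Vovk. Conditional validity of inductive conformal predictors. \emph{ACML}, 2012.
\bibitem{gazin} U. Gazin, G. Blanchard and E. Roquain. Transductive conformal inference with adaptive scores. \emph{AISTATS}, 2024.
\bibitem{marques} P. C. Marques F. Universal distribution of the empirical coverage in split conformal prediction. \emph{Statist. Probab. Lett.}, 2025.
\bibitem{bairamdas} T. Bai and A. Ramdas. A uniform improvement to conformal risk control via a generalization of e-closure. arXiv:2610.35821, 2026.
\bibitem{snell} J. C. Snell and T. L. Griffiths. Conformal prediction as Bayesian quadrature. \emph{ICML}, 2025.
\bibitem{rcps} S. Bates, A. Angelopoulos, L. Lei, J. Malik and M. I. Jordan. Distribution-free, risk-controlling prediction sets. \emph{J. ACM}, 2021.
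\bibitem{vt} N. Vlassis and P. S. Thomas. An exact distribution-free test for means of nonnegative random variables. Preprint, 2026.
\bibitem{ming} J. Ming, A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661, 2026.
\bibitem{spacings} Nonasymptotic confidence intervals for finite population means using spacings. arXiv:2612.27913, 2026.
\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 1963.
\bibitem{chow} C. K. Chow. On optimum recognition error and reject tradeoff. \emph{IEEE Trans. Inform. Theory}, 1970.
\bibitem{geifman} Y. Geifman and R. El-Yaniv. Selective classification for deep neural networks. \emph{NeurIPS}, 2017.
\bibitem{bao} Y. Bao, Y. Huo, H. Ren and C. Zou. Selective conformal inference with false coverage-statement rate control. \emph{Biometrika}, 2024.
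\bibitem{jinren} Y. Jin and Z. Ren. Confidence on the focal: conformal prediction with selection-conditional coverage. \emph{J. R. Stat. Soc. B}, 2025.
\bibitem{baijin} T. Bai and Y. Jin. Conformal selective prediction with general risk control. arXiv:2603.24704, 2026.
\bibitem{yuliu} X. Yu and J. Liu. A joint finite-sample certificate for adaptive selective conformal risk control. arXiv:2606.08517, 2026.
\bibitem{aldirawi} T. Aldirawi, Y. Li and W. Guo. Conformal risk control under non-monotone losses: theory and finite-sample guarantees. arXiv:2604.01502, 2026.
\bibitem{nonmono} A. N. Angelopoulos. Conformal risk control for non-monotonic losses. arXiv:2602.20151, 2026.
\bibitem{vgs} V. Vovk, A. Gammerman and G. Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.
\bibitem{moran} S. Moran, M. Snir and U. Manber. Applications of Ramsey's theorem to decision tree complexity. \emph{J. ACM}, 1985.
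\bibitem{kingman} J. F. C. Kingman. A martingale inequality in the theory of queues. \emph{Proc. Cambridge Philos. Soc.}, 1964.
\end{thebibliography}

\end{document}
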